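# The cost of truncated negative gamma variates without the logarithm or the exponential

Claude

*Autonomous unpublished manuscript*

#### Abstract

We consider exact generators for the truncated negative gamma distribution that are built from uniform variates, arithmetic, square roots, comparisons, exp and log (no integer parts or trigonometric functions). One logarithm and one exponential per variate suffice for uniformly bounded expected time, and neither call can be saved. For the density proportional to $e^{-x}/x$ on $[s,\infty)$, a generator without exp needs expected time $\Omega((\log\log(1/s))^{1/3})$, even after a free set-up. Without log, and with $s$ as an input, the optimal worst-case expected time is of order $\log\log\log(1/s)$ if the arguments of exp are bounded by $\exp(\sqrt{\log(1/s)})$ in absolute value. For unrestricted arguments, we prove the square root of this lower bound.

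*Keywords:* Random variate generation; Simulation; Expected time analysis; Lower bounds; Computation trees

## 1. Introduction

In this note, we ask which functions are needed by a uniformly fast generator for the densities proportional to

$$f(x)=x^{-\lambda}e^{-x},\qquad x\in[s,t),$$

with $\lambda\ge1$ and $0<s<t\le\infty$. Devroye [6] gave a rejection algorithm for this family that takes at most $e+2$ loops on average. It is based on the transformation $\log(X/s)$ and the threshold

$$z=\min\Big(\log\frac ts,\ \log\Big(1+\frac1{2s}\Big),\ \frac1{2(\lambda-1)}\Big).$$

Its set-up alone takes two logarithms and two exponentials. One might hope to remove all such calls, as von Neumann [16] did for the exponential law and Karney [13] for the normal law. We show that their number can be cut to two and no further, and we estimate the price of giving up either function.

A *generator* is a possibly infinite computation tree whose output has exactly the required law. In one step it can:

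- read $\lambda$, $s$, $1/t$, a real constant or a fresh uniform $[0,1]$ variate;
- apply $+,-,\times,/$ or $\exp$ to stored numbers;
- take the square root or the logarithm of a positive stored number;
- test whether a stored number is positive, or return a stored number.

Integer parts, trigonometric functions and table look-ups at computed addresses are excluded. We write $T$ for the number of steps. For $s<1$, a run is *moderate* if every argument of exp is at most $\exp(\sqrt{\log(1/s)})$ in absolute value. For small $s$, this permits any fixed power of $z$ as an argument, but not $1/s$. For large $z$, our results are as follows.

| Functions | $\mathbb E\{T\}$ attained | Lower bound |
|---|---|---|
| log and exp | $O(1)$, with at most one call of each | both calls are needed |
| no exp | $O(\log z)$ | $\Omega((\log z)^{1/3})$ |
| no log | $O(\log\log z)$ | $\Omega(\log\log z)$ for moderate runs, $\Omega(\sqrt{\log\log z})$ in general |

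The upper bounds and the second lower bound hold for all parameters. The other lower bounds concern $\lambda=1$, $t=\infty$, with $s$ as an input, and those in the last row hold for most $s$.

We know of no earlier time lower bound for this family. Related bounds count random bits [8] or queries to an unknown density [3]. The recent loop-free gamma generators of Greaves [10] and Devroye [7] use exp and log freely.

We borrow Khovanskii's bounds [14] and Ben-Or's device of one unknown per step [1]. Grigoriev and Vorobjov [11] used Pfaffian methods to obtain square-root type lower bounds for decision problems on trees with transcendental gates. Section 5 avoids such a loss by a Diophantine argument. The reduction to one dominant term is in the spirit of the complex cells of Binyamini and Novikov [2]. Section 6 is a quantitative relative of the asymptotic expansions of log-free terms (see Dahn [4]).

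Below, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2. The algorithms

Each occurrence of $U$ or $E$ denotes a fresh uniform or standard exponential variate. The latter takes $O(1)$ expected steps by von Neumann's method.

We use dynamic thinning [5, Section VI.2]. Let $0\le r\le\bar r$ on $[x_0,\infty)$, with $\bar r$ nonincreasing. Starting at $x_0$, move from $x$ to $x'=x+E/\bar r(x)$, and stop with probability $r(x')/\bar r(x)$. The last point $S$ satisfies $\mathbb P\{S>x\}=\exp(-\int_{x_0}^xr)$. For example, $x_0=1$ and $r=\bar r=\kappa/x$ give a Pareto variate $\Pi_\kappa$ with tail $x^{-\kappa}$. If $\kappa\ge1$, each move stops with probability at least $\mathbb E\{1/(1+E)\}\ge1/2$.

Now let $q$ be a proposal density on $[s,t)$, and take $x_0=s$ and $r=-(\log(f/q))'$. If $r\ge0$, then accepting a candidate $X$ when $X<S$ is a valid rejection method.

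**The case $\lambda\ge3$ or $s\ge1$.** Put $\bar r=1+\lambda/x$, $d=3/\bar r(s)$ and $q\propto(x-s+d)^{-2}$, which is sampled by rational inversion. As $(1/\bar r)'=\lambda/(x+\lambda)^2\le1/3$, we have $\bar r\ge3/(x-s+d)$, and thus $\bar r/3\le r\le\bar r$. Each move stops with probability at least $\mathbb E\{1/(3+E)\}\ge1/4$. Also, $\mathbb P\{X\le s+d<S\}\ge e^{-3}/2$. So arithmetic alone is uniformly fast.

**The case $\lambda<3$, $s<1$.** Define

$$a=\frac s{1+s},\quad b=\frac1{1+1/t},\quad\varepsilon=\lambda-1,\quad\zeta=\log\frac ba,\quad y=\min(\zeta,1/\varepsilon)\le2z.$$

The candidate is $X=W/(1-W)$, where $W$ has density proportional to $w^{-\lambda}$ on $[a,b)$. Then $r=(x+\lambda-1)/(1+x)$. This is at most $\bar r=2$, and at least $1/2$ for $x\ge1$, so $S$ takes $O(1)$ expected time. Furthermore, $\mathbb P\{X\le3<S\}\ge e^{-6}/2$.

It remains to generate $W$. If $b\le3a$, draw $W$ uniformly on $[a,b)$ until $W/a<\Pi_\lambda$. If $b>3a$, we have three options.

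*Arithmetic only.* By repeated squaring, find the least $N\in\{1,2,4,\dots\}$ with $\varepsilon N\ge1$ or $2^N\ge b/a$. If $\varepsilon N\ge1$, let $V=\Pi_{\varepsilon N}$. Otherwise draw $V=1+U$ until $V<\Pi_{1+\varepsilon N}$. Repeat until $W=aV^N<b$. Since $(b/a)^{1/N}>\sqrt2$ and $N\le1+3y$, the expected time is $O(\log(2+y))$.

*With exp.* Let $N=e^j$, where $j\ge0$ is the least integer for which $\varepsilon N\ge1$ or $e^N\ge b/a$. Doubling and bisection find $j$ in $O(\log(2+j))$ steps. If $\varepsilon N\ge1$, let $Y=E/\varepsilon$. Otherwise draw $Y=NU$ until $\varepsilon Y<E$. Repeat until $W=ae^Y<b$. Since $\zeta>N/e$, the expected number of trials is bounded.

*With log and exp.* Here we give the complete algorithm.

```
[Algorithm for λ < 3, s < 1, b > 3a]
[Set-up]
  ζ ← log(b/a)
[Generation]
  if εζ ≥ 1 then repeat Y ← E/ε until Y < ζ
            else repeat Y ← ζU  until εY < E
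  W ← a exp(Y),  X ← W/(1−W)
  S ← s
  repeat S ← S + E/2 until 2U(1+S) ≤ S + λ − 1
  if X < S then return X
           else return a fresh variate from the arithmetic generator
```

**Theorem 1.** *Uniformly over all parameters, there are generators with expected time*

(i) *$O(1)$, with at most one call of log and one of exp in every run;*

(ii) *$O(\log\log(z+4))$, without log;*

(iii) *$O(\log(z+2))$, without log and exp.*

**Proof.** Only (i) is left. Both exits of the algorithm have the required law. The density of $\log W$ is at most $e/y$. If $E/2$ is the first move of $S$, then $X\ge S$ implies $-\log(1+2/E)\le\log W\le0$. Thus the second exit has probability at most $\min(1,C/y)$, and its expected cost is $O(\log(2+y))$. $\square$

## 3. Circuits and multivalent functions

The numbers computed along one path of a generator are the *gates* of a *circuit*. We call a holomorphic function *$p$-valent* if it is constant or takes no value at more than $p$ points.

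We need the following case of Khovanskii's theorem ([14]; see [9, Section 3]). Consider any system of equations of degree at most three in $k$ real unknowns $x_i$ and in $r$ functions of the form $\exp x_i$ or $\arctan x_i$. Its solution set has at most $2^{C(k+r^2)}$ connected components.

**Lemma 1.** *Consider a circuit with one input and $m$ gates, at most $r$ of which are exponentials or logarithms.*

(i) *The real inputs for which the circuit is defined and satisfies given sign conditions on its gates form at most $2^{C(m+r^2)}$ intervals.*

(ii) *Allow complex constants. Assume that the gates are holomorphic on a disc, that no denominator or square root vanishes there, and that all arguments of exp and values of log have imaginary part in $[-h,h]$, $h\ge1$. Then every gate is $2^{C(m+r^2)}h^r$-valent on the disc.*

**Proof.** Use one unknown per gate. Write $v=\log g$ as $e^v=g$, and express sign conditions by equations such as $gv^2=1$ and $g=-v^2$. Projecting the solution set on the input proves (i).

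For (ii), separate real and imaginary parts, and cover $[-h,h]$ by $Ch$ open intervals of length $2\pi$. On each, substitute $\theta=\theta_0+2\arctan\tau$, so that $e^{i\theta}(1-i\tau)=e^{i\theta_0}(1+i\tau)$. Locally, the input determines all unknowns. Hence each point at which a nonconstant gate takes a given value yields an isolated solution of one of $(Ch)^r$ systems. $\square$

The first two derivatives of all gates require only $O(m)$ further arithmetic gates, so Lemma 1 covers them too. The next lemma is a classical application of the length–area principle [12].

**Lemma 2.** *If $g$ is $p$-valent on the unit disc, then*

$$\max_{|w|\le1/2}|g|\le e^{128p}\max_{|w|\le1/16}|g|.$$

*If moreover $g$ has no zeros, then $|g'/g|\le Cp$ for $|w|\le1/8$.*

**Proof.** Let the two maxima be $M_2>M_1$, and put $\Lambda=\log(M_2/M_1)$. For $M_1<M<M_2$, the set $\{|g|=M\}$ either meets all circles about $0$ with radius in $[1/2,1)$, or meets all rays from $0$ outside $|w|\le1/16$. So its length is at least $\pi/8$. By the coarea formula and the Cauchy–Schwarz inequality,

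$$\frac\pi8\Lambda\le\int_{M_1<|g|<M_2}|g'/g|\le(\pi\cdot2\pi p\Lambda)^{1/2}.$$

Thus $\Lambda\le128p$. The second part follows from Harnack's inequality for $\log(M_2/|g|)$. $\square$

A *tube* is a set $\{w\in\mathbb C^d:\operatorname{Re}w\in\Omega\}$ with $\Omega$ open and connected. A holomorphic function on a tube with period $2\pi i\,2^n$ in each variable has an absolutely convergent Laurent expansion

$$G(w)=\sum_{\alpha\in2^{-n}\mathbb Z^d}c_\alpha e^{\langle\alpha,w\rangle}.\tag{1}$$

We write $|\alpha|$ for the $\ell^1$ norm.

**Lemma 3.** *Let $R\ge2^{n+4}$, $p\ge d$ and $\xi\in\mathbb R^d$. Assume that (1) holds for $\|\operatorname{Re}w-\xi\|_\infty<R$, and that $\tau\mapsto G(\xi+\tau v)$ is $p$-valent on the unit disc for all complex $v$ with $\|v\|_\infty=R$. If $\mu$ is the largest modulus of a term at $\xi$, then*

$$|c_\alpha|e^{\langle\alpha,\xi\rangle}\le\mu\exp(260p-R|\alpha|/4)\quad\text{for all }\alpha.$$

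**Proof.** Put $\mu(r)=\max_\alpha|c_\alpha|e^{\langle\alpha,\xi\rangle+r|\alpha|}$. Let $M(r)$ be the maximum of $|G|$ on the polydisc of radius $r$ about $\xi$. The polydisc of radius $R/2$ contains a full period above each real point within $R/4$ of $\xi$. By Cauchy's estimate, Lemma 2 and $\sum_\alpha e^{-R|\alpha|/16}\le3^d$,

$$\mu(R/4)\le M(R/2)\le e^{128p}M(R/16)\le e^{128p}3^d\mu(R/8).$$

As $\mu(R/8)^2\le\mu(0)\mu(R/4)$, we get $\mu(R/4)\le e^{256p}9^d\mu$. $\square$

## 4. Generators without the exponential function

In this section the parameters are fixed. Since a generator may contain arbitrary real constants, any deterministic set-up is free. We only use the fact that $\log X$ has density at most $e/z$. Indeed, that density decreases from its value at $\log s$, and loses at most a factor $e$ over the first stretch of length $z$ [6, Section 2].

**Lemma 4.** *Let $F$ be the output of a circuit with one input, $n$ gates and no exponentials. If $F$ is defined and positive on a bounded open interval $J$, then $|F'/F|\le\rho/|J|$ somewhere on $J$, where $\rho=2^{Cn^3}$.*

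**Proof.** Start with the disc that has $J$ as a diameter. We extend the gates holomorphically one by one, shrinking the disc so that all logarithms have imaginary part in $[-1,1]$. By Lemma 1, the extended gates are $p$-valent with $p=2^{Cn^2}$.

Let $g$ be the next denominator, radicand or argument of log. It has at most $p$ zeros. So, among $p+1$ equal disjoint discs along the current real diameter, one is free of zeros. By Lemma 2, shrinking that disc by a factor $Cp$ keeps $\log g$ within $1$ of its value at the center. The next gate now extends.

Finally, treat $F$ in the same way. It is $p$-valent and zero-free on a disc of radius at least $|J|/(Cp^2)^{n+1}$, and Lemma 2 applies at the center. $\square$

**Theorem 2.** *For every generator, all parameters and all $n\ge1$,*

$$\mathbb P\{T\le n,\ \exp\text{ is not called}\}\le2^{-n}+2^{Cn^3}/z.$$

*In particular, a generator without exp has $\mathbb E\{T\}\ge c(\log z)^{1/3}$ for $z\ge2$.*

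**Proof.** Up to a null set, the event is the set $\mathcal A\subset[0,1]^n$ of values of the first $n$ uniforms that lead, within $n$ steps and without exp, to a positive output $F$. It involves at most $2^n$ leaves. Let $1/\delta$ be an integer.

On a line parallel to a coordinate axis, consider for each leaf the points of $\mathcal A$ that reach it, and the subset on which $|F'/F|>\rho/\delta$. By Lemma 1, these sets consist of intervals with at most $N=2^{Cn^2}$ endpoints in all. By Lemma 4, the intervals of the second kind have length at most $\delta$. Thus, if a point of $\mathcal A$ is farther than $\delta$ from all endpoints, a move of at most $\delta$ along the line stays in $\mathcal A$ and changes $\log F$ by at most $\rho$.

Partition the cube into cells of side $\delta$. Let $V$ be uniform on the cube, and let $V'$ be uniform on the cell of $V$. Move from $V$ to $V'$ one coordinate at a time. All intermediate points are uniform on the cube, so

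$$\mathbb P\{V\in\mathcal A\}\le2nN\delta+\mathbb P\{V,V'\in\mathcal A,\ |\log F(V)-\log F(V')|\le n\rho\}.$$

The pair $(V,V')$ has density at most $\delta^{-n}$. Comparison with an independent pair bounds the last term by $\delta^{-n}\cdot2n\rho e/z$. Take $1/\delta=\lceil2^{n+1}nN\rceil$. The last assertion follows by taking $n$ of order $(\log z)^{1/3}$. $\square$

## 5. Generators without the logarithm: the case $\lambda=1$

For static parameters, the logarithm in Section 2 belongs to the set-up. From now on, $s$ is an input. We take $\lambda=1$, $t=\infty$ and $s=e^{-u}$ with $u\ge1$. Then $z\le u$, and $z\sim u$ as $u\to\infty$.

The exponent $\gamma=\log X/\log s$ is at most $1$. As $\int_s^\infty f\ge u/e$, it has density at most $e$, and $\mathbb P\{\gamma<0\}\le1/u$. Fix $n\ge2$, put $\eta=4^{-n}$, and call the intervals

$$[\,j2^{-n}+\eta,\ (j+1)2^{-n}-\eta\,],\qquad0\le j<2^n,$$

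*windows*. Then

$$\mathbb P\{\gamma\text{ is in no window}\}\le6\cdot2^{-n}+1/u.\tag{2}$$

Freeze the uniform variates, so that the run depends on $u$ only. Call $u$ *lucky* if the run halts within $n$ steps, does not call log, and puts $\gamma$ in a window. We will show that few $u$ are lucky, as measured by the *logarithmic measure* $du/u$.

The reason is that $k$ real numbers can give rise to only $k$ widely separated orders of magnitude. The following lemma is an effective version of this familiar fact from valuation theory. A rational function has *size* at most $L$ if it is a quotient of integer polynomials whose degrees are at most $L$ and whose coefficients have absolute sum at most $e^L$.

**Lemma 5.** *Let $L\ge k\ge2$ and $B\ge L^{Ck^2}$. Let $y_0,\dots,y_k$ be the logarithms of the moduli of rational functions of size at most $L$, all evaluated at one point of $\mathbb R^k$. Then we cannot have $y_0\ge B$ and $y_i\ge By_{i-1}$ for all $i\ge1$.*

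**Proof.** Look for a polynomial relation between the $k+1$ functions, of degree less than $D$ in each. Clearing denominators gives at most $((k+1)DL)^k$ linear equations in $D^{k+1}$ unknowns. A nonzero solution therefore exists for some $D\le L^{Ck}$. By Cramer's rule, there is an integer solution with absolute sum at most $\exp(L^{Ck^2})$.

If the $y_i$ were separated as stated, the lexicographically largest monomial of the relation would exceed each of the others by a factor $e^{B/2}$. For $B$ large enough, the relation could not hold. $\square$

**Lemma 6.** *The lucky $u$ with a moderate run have logarithmic measure at most $C^n$.*

**Proof.** Put $R=2^{n+4}$, $k=3n$ and $B=2^{Cn^4}$, with $C$ large.

*Pieces.* We construct a tree of open intervals, called pieces, with root $(B,\infty)$. On a piece $J$ of depth $j$, all runs share their first $j$ steps. With $s=e^{-w}$, the gates of these steps will be holomorphic on the strip $\operatorname{Re}w\in J$, with period $2\pi i\,2^j$. No denominator or root will vanish there, and each argument of exp in the run will stay within $1/2$ of a real constant. By Lemma 1, the gates are then $p$-valent, with $p=2^{Cn^2}$, on all discs in the strip that have radius $R$ and a real center.

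Consider the next step. If it reads a number, adds, subtracts or multiplies, then $J$ is its own only child. If it calls log, we drop $J$. In the other cases we define a function $G$:

- For a division, root, test or return, $G$ is the denominator, radicand, tested number or output.
- For an exponential with argument $g$, we put $G=g-g_0+1$, where $g_0$ is the (real) constant term in the expansion (1) of $g$.

If $G\equiv0$, then either the step is a test and $J$ is its own only child, or $J$ has no lucky points and is dropped.

Otherwise, expand $G$ as in (1). By Lemma 3, at distance at least $R$ from the ends of $J$, every largest term has $|\alpha|\le A\stackrel{\rm def}{=}65p$. A *corner* is a point of $J$ where the largest term is not unique. Remove all points that are within a factor $B^2$ of a corner or of an end of $J$. The remaining intervals are the children of $J$, numbered $0,1,\dots$ from the left.

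If $u$ is in a child, one term $\alpha$ is largest throughout $[u/2,2u]$. Hence

$$|c_\beta|e^{\beta u}\le e^{-|\beta-\alpha|u/2}\,|c_\alpha|e^{\alpha u}\quad\text{for all }\beta,\tag{3}$$

and on the strip over the child,

$$G(w)=c_\alpha e^{\alpha w}(1+\theta(w)),\qquad|\theta|\le1/2.\tag{4}$$

So a test has a constant outcome, and a quotient extends to the strip. A root extends with the period doubled, unless the radicand is negative, in which case we drop the child.

For an exponential, $\alpha=0$ gives $|g-g_0|\le1/2$, as required. If $\alpha\ne0$, then $m(u)=|c_\alpha|e^{\alpha u}\ge\exp(2^{-n-1}u)$ by (3) with $\beta=0$. In a moderate run, $|g(u)|\le e^{\sqrt u}\le m(u)/4$, and (4) gives $m(u)/4\le|1-g_0|\le2m(u)$. This confines $u$ to an interval of length $3\cdot2^n$. We drop the child and lose logarithmic measure at most $1$.

For a return, (4) shows that $(\gamma+\alpha)u$ is within $1$ of $-\log|c_\alpha|$. At a lucky point, $\eta\le|\gamma+\alpha|\le A+1$. So the lucky points of the child have logarithmic measure at most $Cn^2$.

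*Locating the corners.* Say that a corner $u_1$ of $J$ is *visible* from $u$ if $2u_1\le u$ and $[u_1/2,3u]\subset J$. We show that the order of magnitude of $u_1$ can then be read off from the run at $u$.

Let $v$ list the values at $u$ of $s$, the gates, the reciprocals of the denominators and of twice the roots, and the constants $g_0$. We pad the list to length $k$. By the rules of differentiation, the derivative in $u$ of each entry is an integer polynomial in $v$, of degree at most $Cn$ and with absolute coefficient sum at most $C^n$.

Let $\alpha<\alpha'$ be two largest terms at $u_1$. For $|\beta|>6A$,

$$|c_\beta|e^{\beta u}\le e^{-|\beta|u/4}\,|c_\alpha|e^{\alpha u}.\tag{5}$$

For negative $\beta$, this follows by comparing the two terms at $u_1$. For positive $\beta$, use that the largest term at $2u$ is at most $|c_\alpha|e^{\alpha u+3Au}$, since its frequency never exceeds $A$ on $[u_1,2u]$.

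Consider the differential operator

$$\mathcal D_\alpha=\prod_{\beta\in2^{-n}\mathbb Z,\ |\beta|\le6A,\ \beta\ne\alpha}2^n\Big(\frac d{du}-\beta\Big).$$

It has integer coefficients and order $\nu\le2^{Cn^2}$. It multiplies the term $\alpha$ by a nonzero integer of modulus at most $(7\cdot2^nA)^\nu$, and it kills the other terms with $|\beta|\le6A$. It multiplies each remaining term by at most $(2^{n+1}|\beta|)^\nu$. By (5) and $u\ge B$, the remaining terms contribute at most $|c_\alpha|e^{\alpha u}/2$ in all. Therefore

$$\log|\mathcal D_\alpha G(u)|=\log|c_\alpha|+\alpha u+O(2^{Cn^2}),$$

and the same holds for $\alpha'$.

Put $\kappa=2^n(\alpha'-\alpha)$, a positive integer. Since $u_1$ is a corner, $2^n\log|c_\alpha/c_{\alpha'}|=\kappa u_1$. So, for some $L=2^{Cn^2}$ that does not depend on $B$, the number

$$s^{-\kappa}\big(\mathcal D_\alpha G(u)/\mathcal D_{\alpha'}G(u)\big)^{2^n}$$

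is a rational function of $v$ of size at most $L$, and the logarithm of its modulus lies in $[u_1/2,\,2Lu_1]$. Lemma 5 now gives the following.

$(*)$ *Among the corners of a piece and its ancestors that are visible from one point, at most $k$ can have all pairwise ratios at least $B^2$.*

*Counting.* Consider a child reached through the child numbers $r_1,\dots,r_j$. Between two consecutive children of a piece lies a corner, at a ratio of at least $B^2$ from both. This provides $r_1+\dots+r_j$ corners as in $(*)$, all visible from any point of our child. Hence $r_1+\dots+r_j\le k$, and each depth up to $n$ has at most $2^{n+k}$ children.

Within one piece, all corners that are not within a factor $B^2$ of an end are visible from a common point. By $(*)$, they lie within a factor $B^2$ of at most $k$ points. So the set removed from a piece has logarithmic measure at most $8(k+2)\log B$. Adding all losses, and $\log B$ for $[1,B]$, gives at most $Cn^62^{4n}$. $\square$

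**Theorem 3.** *Let $\lambda=1$, $t=\infty$, and let $\log\log(1/s)$ be uniform on $[0,K]$. For every generator, as $K\to\infty$,*

$$\mathbb P\{T\le c\log K,\ \text{the run is moderate},\ \log\text{ is not called}\}\to0.$$

*In particular, a generator without log whose runs are moderate has $\mathbb E\{T\}\ge c\log\log z$ for arbitrarily small $s$.*

**Proof.** By (2), Lemma 6 and Fubini's theorem, the probability with $n$ in place of $c\log K$ is at most $C^n/K+6\cdot2^{-n}+1/K$. Take $n=\lfloor c\log K\rfloor$ with $c$ small. For the last assertion, consider $\log u\in[K/2,K]$ and note that $\log\log z\le\log K$. $\square$

This order is optimal. For $\lambda=1$, the generator of Theorem 1(ii) only applies exp to numbers of size $O(1+z^2)$. It is thus moderate for $s$ below a constant, and above that constant the arithmetic generator takes bounded expected time.

## 6. Exponentials of arbitrary size

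A gate such as $\exp(-1/s)$ does not have small valence on a strip. We will replace such gates by independent complex variables. We keep the notation $n$, $\eta$ and $s=e^{-u}$.

**Lemma 7.** *Let $F(u)$ be the output of a circuit with input $s$, at most $n$ gates and no logarithms. Assume that $F$ is defined and positive on an interval $I$, and that $-F'/F$ stays within $\eta/2$ of one window there. Then $\log|I|\le2^{Cn^2}$.*

**Proof.** Define $H_0=2^{Cn^2}$ with $C$ large, $H_{j+1}=H_j^{9(n+1)^2}$, and $D=H_{n+1}^{10(n+1)}$. As $\log D\le n^{Cn}$, it suffices to derive a contradiction from $|I|=D^{n+4}$. We will shrink $I$ at most $n+2$ times, each time by a factor at most $D$.

*Relations between the exponentials.* Let $g=(g_1,\dots,g_\ell)$ list the arguments of the exponentials in order, as functions of $u$. Consider all inequalities $|\langle m,g'(u)\rangle|\le H_j$ with $m\in\mathbb Z^\ell$, $\|m\|_\infty\le H_j$ and $0\le j\le n+1$. By Lemma 1, we can shrink $I$ so that each of them holds everywhere or nowhere.

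Let $V_j\subset\mathbb Q^\ell$ be the span of the vectors $m$ whose inequality holds at level $j$. These spaces increase, so $V_j=V_{j+1}\stackrel{\rm def}{=}V$ for some $j$. Put

$$h=H_j,\qquad p=h^{3(n+1)^2},\qquad A=p^2,\qquad H=H_{j+1}=p^3.$$

Call an index *bound* if it is the last nonzero position of a vector in $V$, and *free* otherwise. No nonzero vector of $V$ is supported on free indices.

Apply Cramer's rule to a basis of $V$ taken from level $j$. We get a positive integer $Q\le h^{2n}$ and, for each bound $i$, an integer vector $m_i\in V$ with the following properties. It has entry $Q$ at $i$, and zeros beyond $i$ and at the other bound indices. Furthermore, $\|m_i\|_\infty\le h^{2n}$ and $|\langle m_i,g'\rangle|\le h^{2n}$.

Define the curve

$$\xi(u)=\big(u,\ (g_i(u)/Q)_{i\text{ free}}\big)\in\mathbb R^d,\qquad d\le n+1.$$

Every argument can be written as $g_i=\langle q_i,\xi\rangle+b_i$, where $q_i$ is an integer vector with entries at most $h^{2n}$ in modulus. Here $b_i=0$ for free $i$. For bound $i$, $b_i=\langle m_i,g\rangle/Q$ is a linear combination of $g_1,\dots,g_i$, and $|b_i'|\le h^{2n}$.

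Since $V=V_{j+1}$, each $\alpha\in2^{-n}\mathbb Z^d$ with $|\alpha|\le2A$ satisfies, throughout $I$, one of

$$\alpha=(\alpha_0,0,\dots,0)\qquad\text{or}\qquad|\langle\alpha,\xi'\rangle|\ge\frac H{2^nQ}-2A\ge2.\tag{6}$$

In particular, if $\alpha\ne0$, then $\langle\alpha,\xi\rangle$ is monotone, with slope at least $2^{-n}$ in absolute value.

*Extension to tubes.* Let $\mathcal T(J,R)$ be the tube of all $w$ with $\|\operatorname{Re}w-\xi(u)\|_\infty<R$ for some $u\in J$. Starting with $J=I$ and $R=2^{5n+4}$, we assign to each gate a holomorphic function on a tube that agrees with it along $\xi$. The input becomes $e^{-w_0}$. Arithmetic operations and roots are kept. The $i$-th exponential becomes

$$\exp(\langle q_i,w\rangle+B_i(w)),$$

where $B_i$ is obtained from $b_i$ by replacing $g_1,\dots,g_i$ by their extensions.

We maintain three properties: the first $j$ gates have period $2\pi i\,2^j$ in each variable, no denominator or root vanishes, and $|\operatorname{Im}B_i|\le1$. Restricted to one of the discs in Lemma 3, the extensions form a circuit with $O(n^2)$ gates and at most $n+1$ exponentials. The arguments of the latter have imaginary parts bounded by $h^{2n+1}$. By Lemma 1, the extensions and their affine combinations are $p$-valent on these discs.

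We claim that if $G\not\equiv0$ is such a combination on $\mathcal T(J,R)$, then there are a subinterval $J'$ with $|J'|\ge2|J|/D$ and a term of (1) with $|\alpha|\le A$ such that

$$G(w)=c_\alpha e^{\langle\alpha,w\rangle}(1+\theta(w)),\qquad|\theta|\le1/2\ \text{ on }\mathcal T(J',R/16).\tag{7}$$

Indeed, let $\mu$ be the largest modulus of a term at $\xi(u)$, and let $\|\operatorname{Re}w-\xi(u)\|_\infty<R/16$. By Lemma 3, the terms with $|\beta|>A$ have total modulus at most

$$\mu\,3^de^{260p-RA/8}\le\tfrac14\mu e^{-RA/16}$$

at $w$. There are at most $H^d$ other terms. By (6), the ratio of two nonzero ones at $\xi(u)$ has modulus in $[e^{-H},e^H]$ only on an interval of length at most $2^{n+1}H$.

Remove these intervals, and let $J'$ be the longest remaining one. On $J'$, one fixed term exceeds all others with $|\beta|\le A$ by a factor $e^H$. Since $H^de^{-H+RA/8}\le1/4$, we obtain (7).

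By (7), quotients and roots extend as in Section 5. Consider an exponential with bound index $i$, and let $c_0$ be the constant term of $B_i$. If $B_i\equiv c_0$, there is nothing to do. Otherwise apply (7) to $B_i-c_0$, which gives a frequency $\alpha\ne0$.

Put $M(u)=|c_\alpha|e^{\langle\alpha,\xi(u)\rangle}$. Over a distance $2^{n+1}$ from the end of $J'$ at which $M$ is largest, $M$ drops by a factor at least $e^2$. By (7), $b_i$ changes there by at least $\sup M/4$. As $|b_i'|\le h^{2n}$, we have $\sup M\le2^{n+3}h^{2n}$.

Keep the half of $J'$ on which $M$ is smaller. There $M\le2^{n+3}h^{2n}e^{-H}$, so $|B_i-c_0|\le1/2$ on the tube of radius $R/16$. Since $B_i$ is real along $\xi$, we get $|\operatorname{Im}B_i|\le1$, as required.

*Conclusion.* Apply (7) to the output. On an interval of length at least $D\ge4/\eta$, the function $\log F$ is within $\log2$ of $\log|c_\alpha|+\langle\alpha,\xi\rangle$. By the hypothesis on $F$, the mean slope of $-\langle\alpha,\xi\rangle$ on this interval lies in $(0,1)\setminus2^{-n}\mathbb Z$. This contradicts (6). $\square$

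**Theorem 4.** *In the setting of Theorem 3, every generator satisfies*

$$\mathbb P\{T\le c\sqrt{\log K},\ \log\text{ is not called}\}\to0.$$

*In particular, every generator without log has $\mathbb E\{T\}\ge c\sqrt{\log\log z}$ for arbitrarily small $s$.*

**Proof.** Freeze the uniforms. At a leaf with output $F$, put $\sigma=-F'/F=(u\gamma)'$. The condition $\gamma\ge\gamma_0$ reads $F\le e^{-\gamma_0u}$, so Lemma 1 applies to it. Thus the lucky set is a union of at most $2^{Cn^2}$ intervals, on each of which the leaf and the window are fixed and $\sigma$ is monotone.

Let $[u_1,u_2]$ lie in one of these intervals, and put $\kappa=1+2/\eta$. The mean of $\sigma$ over a subinterval $[u,\kappa u]$ is

$$\gamma(\kappa u)+\frac{\gamma(\kappa u)-\gamma(u)}{\kappa-1},$$

which is within $\eta/2$ of the window. If $u_2>\kappa^2u_1$, then by monotonicity $\sigma$ is within $\eta/2$ of the window throughout $[\kappa u_1,u_2/\kappa]$. In either case, Lemma 7 and $u_1\ge1$ give $\log(u_2/u_1)\le2^{Cn^2}$.

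So the lucky set is bounded and has logarithmic measure at most $2^{Cn^2}$. Conclude as in Theorem 3, with $n=\lfloor c\sqrt{\log K}\rfloor$. $\square$

We can now show that neither call in Theorem 1(i) can be saved, even on average.

**Theorem 5.** *If a generator has $\sup_s\mathbb E\{T\}<\infty$ for $\lambda=1$, $t=\infty$, then the probability that it calls both log and exp tends to $1$ as $s\downarrow0$.*

**Proof.** Fix $n\ge2$. For all values of the uniforms, the lucky set is bounded. By dominated convergence, $\mathbb P\{u\text{ is lucky}\}\to0$ as $u\to\infty$. With (2), Theorem 2 and Markov's inequality, we get

$$\limsup_{s\downarrow0}\mathbb P\{\log\text{ or }\exp\text{ is not called}\}\le\frac{\sup_s\mathbb E\{T\}}n+7\cdot2^{-n}.$$

Let $n\to\infty$. $\square$

The integer part must be excluded in Theorems 4 and 5. By Mazzanti [15], every Kalmár elementary function, and in particular $\lfloor\log_2m\rfloor$, is a fixed expression in integer arithmetic, integer division and $2^m$. With unit-cost integer parts, the second option of Section 2 could therefore take $N=1+\lfloor\log_2\lfloor b/a\rfloor\rfloor$ and run in bounded expected time. We do not know whether the exponents $1/3$ in Theorem 2 and $1/2$ in Theorem 4 can be raised to $1$.
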